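# Overfitting Thresholds for Wasserstein and Fisher-Rao Gradient Flows in High-Dimensional Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** The likelihood of a Gaussian mixture can be increased by moving mass (Wasserstein gradient flow), by reweighting it (Fisher-Rao), or by doing both (Wasserstein-Fisher-Rao). These flows have been compared as optimizers. We ask instead how many observations each one needs in order to follow its population limit. We work in a Gaussian model with $d$ nuisance coordinates and $N=e^{\alpha d}$ observations, from which a vanishing fraction of outliers has been removed. We find the sharp threshold in $\alpha$ for each flow, and it depends on the geometry. Any positive rate of reweighting raises the required sample size by a factor of at least $e^{d/(2e)}$ over pure transport. Between the two thresholds, the Wasserstein flow learns as it would from infinite data, while the other two flows memorize the sample and their test loss increases linearly in time. We also find the threshold for each fixed number of steps of Fisher-Rao gradient descent.

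## 1 Introduction

A gradient flow is specified by a loss and a geometry. The loss is usually chosen on statistical grounds and the geometry on computational ones. This paper shows that, for high-dimensional mixture models, the geometry also determines the sample complexity.

Let $\phi$ be the standard Gaussian density and let $X_1,\dots,X_N$ be observations from a mixture $\rho^\star*\phi$. The training and test losses of a mixing distribution $\rho$ are
$$
\ell_N(\rho)=-\frac1N\sum_{i=1}^N\log(\rho*\phi)(X_i),\qquad \ell_\infty(\rho)=-\int(\rho^\star*\phi)\log(\rho*\phi).
$$
A minimizer of $\ell_N$ is a nonparametric maximum likelihood estimator (Kiefer and Wolfowitz, 1956). To compute it, Yan, Wang and Rigollet (2024) studied the flows
$$
\partial_t\rho_t=a\,\mathsf{div}\big(\rho_t\nabla\delta\ell_N(\rho_t)\big)-b\,\big[1+\delta\ell_N(\rho_t)\big]\rho_t,\tag{1.1}
$$
where $\delta\ell_N$ is the first variation. The choices $(a,b)=(1,0)$, $(0,1)$ and $(1,1)$ give the Wasserstein, Fisher-Rao and Wasserstein-Fisher-Rao (WFR) flows.

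On a fixed data set, the evidence favors reweighting. Yan et al. proved that a limit of WFR descent from a fully supported measure is optimal, and found WFR the best of the three in their experiments. Wang et al. (2026) proved that this limit exists, and that pure transport can have a suboptimal limit. Reweighting also helps in sampling (Lu, Lu and Nolen, 2019) and in sparse optimization (Chizat, 2022).

The statistical theory does not distinguish the geometries. Risk bounds for the estimator, such as the rate $(\log N)^{d+1}/N$ of Saha and Guntuboyina (2020), are independent of the algorithm and are vacuous when $\log N$ is proportional to $d$. Balakrishnan, Wainwright and Yu (2017) and Dwivedi et al. (2020) compare sample and population trajectories, but for EM in parametric models.

Closest in regime is the work of Biroli and Mézard (2024), who find phase transitions for kernel density estimators with $N=e^{\alpha d}$. We use the same large deviation functions. Related calculations describe collapse in diffusion models (Biroli et al., 2024) and retrieval in associative memories (Lucibello and Mézard, 2024). In those problems the kernel sum has prescribed coefficients. In (1.1) it has $N$ coefficients that respond to the evolving measure.

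In this work we ask: *how many observations does each flow need in order to follow its population limit?* In the model of Section 2, the answer is $e^{\alpha_{\mathsf W}d+o(d)}$ if $b=0$ and $e^{\alpha_{\mathsf{FR}}d+o(d)}$ if $b>0$, for explicit constants $\alpha_{\mathsf W}<\alpha_{\mathsf{FR}}$. For a standard Gaussian mixing distribution,
$$
\alpha_{\mathsf W}\approx0.647,\qquad \alpha_{\mathsf{FR}}\approx0.847 .
$$
To our knowledge, this is the first sharp comparison of the sample complexities of these flows.

## 2 Model and thresholds

Fix an integer $k\ge0$, a number $\tau>0$, and compactly supported probability measures $\nu^\star,\nu_0$ on $\mathbb R^k$. Write $x=(x',x'')\in\mathbb R^k\times\mathbb R^d$ and $s=1+\tau^2$. The truth and the initialization are
$$
\rho^\star=\nu^\star\otimes\gamma,\qquad \rho_0=\nu_0\otimes\gamma,\qquad \gamma=\mathcal N(0,\tau^2I_d).
$$
The flow thus has a signal to learn in the first $k$ coordinates, and starts with the correct distribution in the other $d$.

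We discard observations outside the typical set
$$
\mathcal T=\big\{x:\ |x'|\le d^{1/3},\ \big||x''|-\sqrt{sd}\big|\le d^{1/3}\big\}.
$$
Its complement has probability at most $e^{-cd^{2/3}}$. Formally, $X_1,\dots,X_N$ are i.i.d. from $\rho^\star*\phi$ conditioned on $\mathcal T$. The test loss is not trimmed. We let $d\to\infty$ with
$$
d^{-1}\log N\to\alpha\in(0,\infty).
$$

Fix $a,b\ge0$, not both zero. We solve (1.1) along characteristics. With $D_t=-\delta\ell_N(\rho_t)$, the particle started at $z$ has position and weight given by
$$
\dot\theta_t(z)=a\nabla D_t(\theta_t(z)),\qquad \dot w_t(z)=b\,[D_t(\theta_t(z))-1]\,w_t(z),\tag{2.1}
$$
where $\theta_0(z)=z$, $w_0=1$ and $\rho_t=(\theta_t)_\#(w_t\rho_0)$. This system has a unique global solution (Appendix A.1).

The population flow $\bar\rho_t$ is defined in the same way from $\ell_\infty$. Since $\delta\ell_\infty(\nu\otimes\gamma)(\theta)$ depends only on $\theta'$, it has the form $\bar\rho_t=\nu_t\otimes\gamma$, where $\nu_t$ is the population flow in $\mathbb R^k$.

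**Assumption 1.** The flow $\nu_t$ exists on $[0,T]$, and $h_t=(\nu^\star*\phi)/(\nu_t*\phi)$ is bounded by a constant $H$ for $t\le T$.

This assumption does not involve $d$ or $N$. It holds for every $T$ when $\nu_0=\nu^\star$. For an example with something to learn, take $\nu^\star=\frac12(\delta_{-1}+\delta_1)$ and $\nu_0=\frac12(\delta_{-2}+\delta_2)$. Then $\nu_t=\frac12(\delta_{-y_t}+\delta_{y_t})$ with $\dot y=a(\mathbb E[Y\tanh yY]-y)$, where $Y\sim\nu^\star*\phi$. The bracket vanishes at $y=1$ and is negative at $y=2$, so $y_t\in[1,2]$ and $h_t\le e^{3/2}$.

To define the thresholds, let
$$
\psi(q)=\frac12\log(1+q\tau^2)+\frac{qs}{2(1+q\tau^2)},\qquad J(u)=\sup_{q\ge0}\{\psi(q)-qu\}.
$$
A ball of radius $\sqrt{2ud}$ around an observation has $\rho_0$-mass $e^{-J(u)d+o(d)}$ (Lemma 1). Set
$$
\alpha_0=\tfrac12\log s,\qquad \alpha_{\mathsf{FR}}=\psi(1)=\alpha_0+\tfrac12,\qquad \alpha_{\mathsf W}=\alpha_{\mathsf{FR}}-u_\star,\quad\text{where } J(u_\star)=\alpha_{\mathsf{FR}}.
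$$
Here $\alpha_0$ is the mutual information per coordinate between an observation and its latent mean, familiar from soft covering (Wyner, 1975).

**Proposition 1.** *The equation $J(u_\star)=\alpha_{\mathsf{FR}}$ has a unique solution in $(0,\frac12)$, and*
$$
\alpha_0<\alpha_{\mathsf W}\le\alpha_{\mathsf{FR}}-\frac1{2e}.
$$
*As $\tau\to0$, we have $\alpha_{\mathsf W}\to0$ and $\alpha_{\mathsf{FR}}\to\frac12$.*

The proof is in Appendix A.2. Some approximate values follow.

| $\tau$ | $\alpha_0$ | $\alpha_{\mathsf W}$ | $\alpha_{\mathsf{FR}}$ |
|---|---|---|---|
| $1/2$ | 0.112 | 0.363 | 0.612 |
| $1$ | 0.347 | 0.647 | 0.847 |
| $2$ | 0.805 | 1.119 | 1.305 |

**Notation.** $B(x,r)$ is the closed Euclidean ball. Constants $c,C>0$ may change from line to line and may depend on all fixed parameters, but not on $d$, which is always assumed large. We write $\varepsilon_d$ for any bound of the form $e^{-cd^{2/3}}$. The $o(d)$ terms are uniform in the points and times involved. "With high probability" (w.h.p.) means with probability tending to one.

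## 3 Sample complexity of the three geometries

### 3.1 Gradient flows

Let $\alpha_{\mathsf c}=\alpha_{\mathsf W}$ if $b=0$, and $\alpha_{\mathsf c}=\alpha_{\mathsf{FR}}$ if $b>0$. The next two theorems show that $\alpha_{\mathsf c}$ is the sharp threshold. They are proved in Appendices B and C.

**Theorem 1 (Above the threshold).** *Let Assumption 1 hold and $\alpha>\alpha_{\mathsf c}$. Then, in probability and uniformly in $t\le T$,*
$$
\sup_{x\in\mathcal T}\left|\frac{(\rho_t*\phi)(x)}{(\bar\rho_t*\phi)(x)}-1\right|\to0,\qquad \ell_N(\rho_t)-\ell_\infty(\bar\rho_t)\to0,\qquad \ell_\infty(\rho_t)-\ell_\infty(\bar\rho_t)\to0 .
$$

**Theorem 2 (Below the threshold).** *Let Assumption 1 hold and $\alpha<\alpha_{\mathsf c}$. Fix $t\in(0,T]$.*

1. *(Training loss) W.h.p., $\ell_N(\rho_t)\le\ell_\infty(\rho^\star)-cd$. In particular, $\ell_\infty(\rho_t)-\ell_N(\rho_t)\ge cd$.*
2. *(Test loss) If also $\alpha>\alpha_0$, then $\ell_\infty(\rho_t)-\ell_\infty(\rho_0)\to bt$ in probability. Moreover, for every $\zeta>0$, w.h.p. $\rho_t$ puts mass at least $1-e^{-bt}-o(1)$ within distance $\zeta\sqrt d$ of the observations.*

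Consider the two-atom example with $\alpha_{\mathsf W}<\alpha<\alpha_{\mathsf{FR}}$. The Wasserstein and WFR flows have the same population trajectory, along which the loss strictly decreases. On the sample, the Wasserstein flow follows that trajectory. The WFR flow has a far smaller training loss, and its test loss is $\ell_\infty(\rho_0)+t+o(1)$. Reducing $b$ to a small positive constant does not move the threshold.

The Wasserstein flow fails in a different way. For $\alpha_0<\alpha<\alpha_{\mathsf W}$ it stalls, and its test loss stays at the initial value.

### 3.2 Why the geometry matters

Here is the heuristic behind the proofs. Put $\beta=\alpha_{\mathsf{FR}}-\alpha$. Each observation contributes to $D_0$ a spike $e^{\beta d+o(d)}e^{-|X_i-\theta|^2/2}$. If $\beta<0$, all spikes are low and $D_0$ obeys a uniform law of large numbers. If $\beta>0$, the spike exceeds one on a ball of radius about $\sqrt{2\beta d}$, which has initial mass about $e^{-J(\beta)d}$.

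**With reweighting,** the mass in this ball grows at an exponentially large rate until the fitted density at $X_i$ rises. It does not matter how little mass was there initially. The threshold is therefore $\beta=0$.

**With transport alone,** the observation can only collect the mass already in its ball. To change the fitted density at $X_i$, it needs mass about $e^{-\alpha_{\mathsf{FR}}d}$. The collapse is therefore harmless if $J(\beta)>\alpha_{\mathsf{FR}}$. Otherwise the fitted densities at the data become exponentially too large. They appear in the denominators of $D_t$, so the velocity of the remaining mass vanishes.

The main difficulty is that the balls overlap. A captured particle can be passed from one observation to another at exponentially large speed, so a Grönwall estimate over all particles is useless. We instead confine each trajectory to the convex hull of the observations it has approached, and count the possible hulls.

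### 3.3 Fisher-Rao gradient descent

Now consider the iteration $\rho_{n+1}=[1-\eta-\eta\,\delta\ell_N(\rho_n)]\rho_n$ with fixed $\eta\in(0,1]$, and its population version $\bar\rho_n$. For $\eta=1$ this is fixed-location EM, whose early stopping is a classical regularizer (see Mordant et al., 2026). Define
$$
\alpha_n=\psi(1)-\frac{\psi(n+1)-\psi(1)}{n},\qquad n\ge1.
$$
By Lemma 1(a), $\alpha_n$ is the limiting Rényi divergence of order $n+1$, per coordinate, of the posterior given one observation from $\rho_0$. Since $\psi$ is strictly concave and grows logarithmically, $\alpha_0<\alpha_1<\alpha_2<\cdots$ and $\alpha_n\to\alpha_{\mathsf{FR}}$.

**Theorem 3 (Threshold for $n$ steps).** *Suppose that $h_0$ is bounded, and fix $n\ge1$. If $\alpha>\alpha_n$, the three limits in Theorem 1 hold for $\rho_n$ and $\bar\rho_n$. If $\alpha<\alpha_n$, then $\ell_N(\rho_n)\le\ell_\infty(\rho^\star)-cd$.*

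The proof is in Appendix D. For $\tau=1$ we have $\alpha_4\approx0.626$ and $\alpha_5\approx0.650$. A sample just large enough for the Wasserstein flow to run for any fixed time therefore supports exactly four steps of EM.

## 4 Discussion

Reweighting helps optimization because it can build up mass quickly where there is almost none. In high dimension, the same mechanism lets a single observation create its own mixture component. The resulting cost in sample size is $e^{u_\star d+o(d)}$.

Several questions remain. Our proofs use the trimming to treat all observations alike, and we have not removed it. We assume that the initialization is correct in the nuisance coordinates, and we do not treat $\alpha=\alpha_{\mathsf c}$. Finally, we work with infinitely many particles. The Gaussian experiment of Yan et al. has $\tau=1$, $d=10$ and $N=1500$, so $d^{-1}\log N\approx0.73$ lies between our thresholds. However, it uses finitely many particles started at the data, and our theorems do not apply to it. It would be interesting to know how the thresholds depend on the number of particles.

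## Appendix A. Preliminaries

Let $K(x)=e^{-|x|^2/2}$ and $p_\rho=\rho*K\le1$. Write $p_t$ and $\bar p_t$ for $p_{\rho_t}$ and $p_{\bar\rho_t}$, and set
$$
\beta=\alpha_{\mathsf{FR}}-\alpha,\qquad g_i(t)=\frac1{Np_t(X_i)},\qquad \bar g_i(t)=\frac1{N\bar p_t(X_i)} .
$$
Then
$$
D_t(\theta)=\sum_ig_i(t)K(X_i-\theta),\qquad \nabla D_t(\theta)=\sum_ig_i(t)K(X_i-\theta)\,(X_i-\theta).
$$
Throughout, $X$ is a copy of $X_1$ and $Z$ is standard Gaussian in $\mathbb R^{k+d}$.

### A.1 The flows

System (2.1) is a locally Lipschitz ODE for $(\theta_t-\mathrm{id},\log w_t)$ in the Banach space of bounded continuous functions. Since $\int D_t\,\mathrm d\rho_t=1$, it preserves total mass one, and
$$
\frac{\mathrm d}{\mathrm dt}\ell_N(\rho_t)=-\int\big[a|\nabla D_t|^2+b(D_t-1)^2\big]\mathrm d\rho_t\le0 .
$$
Together with $p_t\le1$, this bounds every $g_i(t)$ uniformly in time. The solution is therefore global.

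The population field is $\bar D_t(\theta)=\mathbb E\,h_t(\theta'+Z')$. Under Assumption 1, it and its first two derivatives are bounded by $C$. Hence the population characteristics satisfy $|\bar\theta_t(z)-z|+|\log\bar w_t(z)|\le C$.

We often use the following *confinement principle*. Suppose that $\mathcal H$ is closed and convex, and that $\dot\theta=\sum_ic_i(t)(y_i-\theta)+\xi(t)$ with $c_i\ge0$ and $y_i\in\mathcal H$. Then
$$
\mathrm{dist}(\theta_t,\mathcal H)\le\mathrm{dist}(\theta_0,\mathcal H)+\int_0^t|\xi|.\tag{A.1}
$$
Indeed, if $\Pi$ is the projection onto $\mathcal H$, then $\langle\theta-\Pi\theta,y_i-\theta\rangle\le0$.

### A.2 Proof of Proposition 1

The function $\psi$ is strictly concave and unbounded, with $\psi'(1)=\frac12$ and $\psi'(\infty)=0$. Thus $J$ is continuous and strictly decreasing on $(0,\frac12]$, from $\infty$ to $J(\frac12)=\alpha_0$. This gives a unique $u_\star<\frac12$.

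With $m=(1+q\tau^2)/s$, we have
$$
2\psi(q)-2\psi(1)=\log m+q/m-1\ge\log q .
$$
Taking $q=e$ gives $J(1/(2e))\ge\psi(1)$, so $u_\star\ge1/(2e)$.

As $\tau\to0$, $\psi(q)\to q/2$ for each $q$. Hence $J(u)\to\infty$ for each $u<\frac12$, and $u_\star\to\frac12$. ∎

### A.3 Gaussian estimates

Let $\mathbb S=\{x:x'=0,\ |x''|^2=sd\}$. For $x\in\mathcal T$, let $\hat x$ be the nearest point of $\mathbb S$, so that $|x-\hat x|\le2d^{1/3}$. Rotations of the last $d$ coordinates preserve $\rho_0$ and the law of $X$, and they act transitively on $\mathbb S$. In particular, $\hat X$ is uniform on $\mathbb S$.

If $|y-y_1|\le\delta\le\sqrt d$, then
$$
K(y)\le e^{C\delta\sqrt d}K(y_1)+e^{-2\alpha_{\mathsf{FR}}d},\tag{A.2}
$$
because $K(y)>e^{-2\alpha_{\mathsf{FR}}d}$ forces $|y|\le C\sqrt d$.

**Lemma 1.** *Fix $q>0$ and $u\in(0,\frac12)$, and let $r=\sqrt{2ud}+o(\sqrt d)$. The following hold for all $x\in\mathcal T$, $\theta\in\mathbb R^{k+d}$ and $t\le T$.*

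(a) *$\int K(x-z)^q\rho_0(\mathrm dz)=e^{-\psi(q)d+o(d)}$. Both $\bar p_t(x)$ and $p_{\rho^\star}(x)$ equal $e^{-\alpha_{\mathsf{FR}}d+o(d)}$. In particular, $\bar g_i(t)=e^{\beta d+o(d)}$.*

(b) *$\rho_0(B(x,r))=e^{-J(u)d+o(d)}$.*

(c) *$\mathbb EK(X-\theta)\le e^{-\alpha_{\mathsf{FR}}d+o(d)}$ and $N\,\mathbb P(|X-\theta|\le r)\le e^{(\frac12\log(2eu)-\beta)d+o(d)}$. The same bounds hold for $\hat X$.*

(d) *If $p_\rho(x)\ge e^{-Cd}$, then $\int_{\mathcal T^c}|\log p_\rho|\,(\rho^\star*\phi)\le\varepsilon_d$.*

(e) *Let $\mathcal G=\{z\in\mathsf{supp}\,\rho_0:\ ||z''|-\tau\sqrt d|\le d^{1/3}\}$. Then $\int_{\mathcal G^c}K(x-z)\rho_0(\mathrm dz)\le\varepsilon_d\,p_0(x)$. If $\mathrm{dist}(\theta,\mathcal G)\le d^{1/4}$, then $\mathbb P(\theta+Z\notin\mathcal T)\le\varepsilon_d$.*

*Proof.* (a) If $|x''|^2=sd$, the integral over $z''$ is exactly $e^{-\psi(q)d}$. The deviation of $|x''|$ and the first $k$ coordinates contribute a factor $e^{O(d^{5/6})}$. The same computation applies to $\bar\rho_t$ and $\rho^\star$.

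(b) By rotation invariance and continuity of $J$, it suffices to treat the $\gamma$-mass of a ball centered at $(\sqrt s,\dots,\sqrt s)$. This is Cramér's theorem for the i.i.d. variables $\frac12(\sqrt s-z_j)^2$.

(c) By (a), the density of $X$ is at most $(2\pi)^{-d/2}e^{-\alpha_{\mathsf{FR}}d+o(d)}$. The integral of $K$ is $(2\pi)^{(k+d)/2}$, and the ball has volume $(2\pi)^{d/2}(2eu)^{d/2}e^{o(d)}$. For $\hat X$, use (A.2) or enlarge the radius.

(d) The hypothesis gives $\rho(B(x,C'\sqrt d))\ge\frac12e^{-Cd}$. Hence $0\le-\log p_\rho(y)\le C''(|y|^2+d)$ for all $y$. Apply Cauchy-Schwarz.

(e) Let $\kappa=\tau^2/s<1$. Under the probability measure proportional to $K(x-z)\rho_0(\mathrm dz)$, we have $z''\sim\mathcal N(\kappa x'',\kappa I_d)$. Its norm has Gaussian concentration around $(\kappa^2|x''|^2+\kappa d)^{1/2}$, which is within $\kappa d^{1/3}$ of $\tau\sqrt d$. Similarly, $|\theta''+Z''|$ concentrates around $(|\theta''|^2+d)^{1/2}$, which is within $(\sqrt\kappa+o(1))d^{1/3}$ of $\sqrt{sd}$. Also $|\theta'|=o(d^{1/3})$. In each case a margin $cd^{1/3}$ remains. ∎

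Call $u\in(0,\frac12)$ *admissible* if $\frac12\log(2eu)<\beta$. If $0\le\beta<\frac12$, every $u>\beta$ close enough to $\beta$ is admissible, because $1+\log2\beta<2\beta$. If $\beta\ge\frac12$, every $u\in(0,\frac12)$ is admissible. For an admissible $u$, define
$$
r=\sqrt{2ud},\qquad r'=r+5d^{1/3},\qquad K_r=\min\{K,e^{-ud}\},\qquad \mathcal C=\bigcup_iB(\hat X_i,r').
$$
We call particles that start in $\mathcal C$ *captured*, and the others *free*. Note that $K_r$ also satisfies (A.2).

Let $\mathcal H$ be a single point, or the convex hull of at most $L$ points of norm at most $C\sqrt d$, where $L$ is fixed. Then $d^{O(L)}$ unit balls cover $\mathcal H$. By Lemma 1(c),
$$
N\,\mathbb P\big(\mathrm{dist}(\hat X,\mathcal H)\le r'\big)\le e^{-c_0d},\tag{A.3}
$$
where $c_0>0$ does not depend on $L$.

### A.4 A tail bound

The next lemma is a crude form of inequalities of Kim and Vu (2000) and Giné, Latała and Zinn (2000).

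**Lemma 2.** *Fix $l\ge1$ and let $f:\mathcal T^l\to[0,\infty)$. Suppose that for every $I\subseteq\{1,\dots,l\}$, including $I=\varnothing$, and all values of the arguments in $I$,*
$$
N^{l-|I|}\,\mathbb E_{I^c}f\le M,
$$
*where $\mathbb E_{I^c}$ averages the other arguments over independent copies of $X$. Let $Y=\sum f(X_{i_1},\dots,X_{i_l})$, summed over distinct indices. Then $\mathbb P(Y>d^{3l+1}M)\le e^{-d^3}$.*

*Proof.* Expand $Y^q$ as a sum over $q$ tuples. Fix the first $q-1$ tuples and condition on the at most $ql$ observations they use. Each position of the last tuple holds either one of these indices or a new one. There are at most $(1+ql)^l$ such patterns, and each contributes at most $M$. By induction, $\mathbb EY^q\le[(1+ql)^lM]^q$. Take $q=d^3$ and apply Markov's inequality. ∎

A subset of $B(0,d)$ has an $e^{-Cd}$-net of size $e^{O(d^2)}$. Thus, when $M\ge e^{-Cd}$ and $Y$ is $e^{Cd}$-Lipschitz in a parameter ranging over such a set, w.h.p. $Y\le Me^{o(d)}$ for all values of the parameter. We use Lemma 2 in this uniform form. Parameters with $|\theta|>d$ cause no difficulty, since then $K(X_i-\theta)\le e^{-|\theta|^2/4}$.

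## Appendix B. Above the threshold (Proof of Theorem 1)

If $\beta<0$, set $K_r=K$ and $\mathcal C=\varnothing$. Otherwise, the hypothesis $\alpha>\alpha_{\mathsf c}$ forces $b=0$ and $\beta<u_\star$, and we choose an admissible $u\in(\beta,u_\star)$. In both cases,
$$
\bar g_i(t)K_r\le e^{-cd}.\tag{B.1}
$$

**Lemma 3.** *Let $S_j(t,\theta)=\sum_i\bar g_i(t)K_r(X_i-\theta)(X_i-\theta)^{\otimes j}$. W.h.p., the following hold for all $t\le T$.*

1. *For all $\theta$, we have $S_0\le C$ and $S_2\preceq CI$.*
2. *If $\mathrm{dist}(\theta,\mathcal G)\le d^{1/4}$, then $|S_0-\bar D_t(\theta)|+|S_1-\nabla\bar D_t(\theta)|\le\varepsilon_d$.*

*Proof.* Let $\pi\ge1-\varepsilon_d$ be the probability of $\mathcal T$ under $\rho^\star*\phi$. Then
$$
\mathbb ES_j=\pi^{-1}\,\mathbb E\Big[h_t(\theta'+Z')\,\mathbf 1_{\mathcal T}(\theta+Z)\,\frac{K_r(Z)}{K(Z)}\,Z^{\otimes j}\Big].
$$
Since $h_t\le H$, the means satisfy the first claim. They satisfy the second by Lemma 1(e), the bound $\mathbb P(K_r(Z)\ne K(Z))\le e^{-cd}$, and the identity $\nabla\bar D_t(\theta)=\mathbb E[h_t(\theta'+Z')Z]$.

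For $|\theta|\le d$ and $j\le2$, each entry of $S_j$ is a sum of independent terms bounded by $e^{-cd}$, by (B.1). Their absolute means sum to at most $C$. Bernstein's inequality bounds the deviation by $e^{-c'd}$, except with probability $\exp(-e^{c'd})$. The sums and their means are $e^{Cd}$-Lipschitz in $(t,\theta)$, so a net makes the bound uniform. For $|\theta|>d$ the sums are negligible. ∎

Define
$$
\Delta(t)=\sup_{x\in\mathcal T}\Big|\frac{p_t(x)}{\bar p_t(x)}-1\Big|,\qquad \mathcal E(t)=\sup_{z\in\mathcal G\setminus\mathcal C}\Big\{|\theta_t(z)-\bar\theta_t(z)|+\Big|\log\frac{w_t(z)}{\bar w_t(z)}\Big|\Big\}.
$$
Both are continuous and vanish at zero. Let $T'\le T$ be the largest time up to which $\Delta\le\frac12$ and $\mathcal E\le d^{-1/2}$. We work on $[0,T']$, where $|g_i/\bar g_i-1|\le2\Delta$. Lemma 3 and Cauchy-Schwarz give, for arbitrary real $c_i$,
$$
\Big|\sum_ic_i\,\bar g_i(t)K_r(X_i-\theta)(X_i-\theta)\Big|\le C\max_i|c_i|.\tag{B.2}
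$$

**Step 1: confining the trajectories.** Steps 1 and 2 are needed only when $\beta\ge0$, in which case $b=0$ and all weights equal one. By (B.2),
$$
\nabla D_t(\theta)=\sum_{i:\,|X_i-\theta|\le r}g_i(t)\,(K-K_r)(X_i-\theta)\,(X_i-\theta)+O(1).\tag{B.3}
$$
For a particle started at $z$, list the observations $X_{i_1},\dots,X_{i_l}$ whose balls $B(X_i,r)$ it has visited by time $t$, in order of first visit. Apply (A.1) between successive first visits. It shows that $\theta_t(z)$ is within $C$ of $\mathsf{conv}(z,X_{i_1},\dots,X_{i_l})$.

Say that $(y_1,\dots,y_l)\in\mathcal T^l$ is a *chain from $z$* if
$$
\mathrm{dist}\big(\hat y_j,\mathsf{conv}(z,\hat y_1,\dots,\hat y_{j-1})\big)\le r'\qquad\text{for all }j\le l.
$$
Its *hull* is $\mathsf{conv}(z,\hat y_1,\dots,\hat y_l)$. The list above is a chain from $z$. If the list is empty and $z\in\mathcal C$, replace it by any $X_i$ with $|z-\hat X_i|\le r'$. Thus, for each $z\in\mathcal C$, both $\theta_t(z)$ and $\bar\theta_t(z)$ lie within $3d^{1/3}$ of the hull of a nonempty chain of distinct observations.

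**Step 2: captured particles are negligible.** We show that w.h.p., for all $x\in\mathcal T$ and $t\le T'$,
$$
\int_{\mathcal C}\big[K(x-\theta_t(z))+K(x-\bar\theta_t(z))\big]\rho_0(\mathrm dz)\le e^{-cd}\,\bar p_t(x).\tag{B.4}
$$

The existence of a chain forces $|z|\le C\sqrt d$. Applying (A.3) repeatedly gives, for fixed $l$ and every $z$,
$$
N^l\,\mathbb P\big((X_1,\dots,X_l)\text{ is a chain from }z\big)\le e^{-c_0ld}.\tag{B.5}
$$
Fix $L$ with $c_0L\ge3\alpha_{\mathsf{FR}}$. By Markov's inequality, w.h.p. the points $z$ having a chain of $L$ distinct observations carry mass at most $e^{-2\alpha_{\mathsf{FR}}d}$. They can be ignored in (B.4).

For $1\le l<L$ and $x\in\mathbb S$, apply Lemma 2 to
$$
f_x(y_1,\dots,y_l)=\int\mathbf 1\{(y_1,\dots,y_l)\text{ is a chain from }z\}\sup_{\theta\in\text{hull}}K(x-\theta)\,\rho_0(\mathrm dz).
$$

- *No argument is fixed.* By rotation invariance, $\mathbb Ef_x$ does not depend on $x\in\mathbb S$, so we may average over $x$. Cover the hull by unit balls and use (A.2) and Lemma 1(c). The average of the supremum is then at most $e^{-\alpha_{\mathsf{FR}}d+o(d)}$. By (B.5), $N^l\mathbb Ef_x\le e^{-(\alpha_{\mathsf{FR}}+c_0)d+o(d)}$.

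- *The arguments in $I\ne\varnothing$ are fixed.* Let $j=\min I$. Bound $K$ by one, and drop the chain constraints at the later positions of $I$. Integrate out the positions after $j$ that are not in $I$, from last to first. By (A.3), each gives a factor at most $1/N$. With $z\sim\rho_0$, this leaves
$$
N^{l-|I|}\mathbb E_{I^c}f_x\le N^{j-1}\,\mathbb P\big((X_1,\dots,X_{j-1},y_j)\text{ is a chain from }z\big).
$$
The right side depends on $y_j$ only through $\hat y_j$, so by rotation invariance it is constant in $y_j$. We may therefore replace $y_j$ by $X_j$. Now apply (A.3) at positions $j,\dots,2$. What remains is $\mathbb P(|z-\hat X_1|\le r')=e^{-J(u)d+o(d)}$.

Since $u<u_\star$, we have $J(u)>\alpha_{\mathsf{FR}}$. Lemma 2 therefore applies with $M=e^{-(\alpha_{\mathsf{FR}}+c)d}$, uniformly in $x\in\mathbb S$. Sum over $l<L$. Step 1 and (A.2) with $\delta=5d^{1/3}$ then give (B.4).

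**Step 3: free particles.** A free particle has speed at most $C$. For $\beta<0$ this is (B.2). For $\beta\ge0$ it follows from (B.3), which also shows that the particle never reaches a ball $B(X_i,r)$. Hence $K=K_r$ in every term of $D_t$ along its path, and Lemma 3 gives $|\log w_t|\le C$.

By (A.2), $p_0\le e^{C\sqrt d}\bar p_t$ on $\mathcal T$. Lemma 1(e) and (A.2) show that the free particles outside $\mathcal G$ contribute at most $\varepsilon_d\,\bar p_t(x)$ to either $p_t(x)$ or $\bar p_t(x)$. Here we use $\sqrt d=o(d^{2/3})$.

For $z\in\mathcal G\setminus\mathcal C$, the logarithms of $w_tK(x-\theta_t)$ and $\bar w_tK(x-\bar\theta_t)$ differ by at most $C\sqrt d\,\mathcal E(t)$. Combining this with (B.4), we obtain
$$
\Delta(t)\le C\sqrt d\,\mathcal E(t)+\varepsilon_d .
$$

Next compare the equations of motion for such a particle. Replacing $g_i$ by $\bar g_i$ costs $C\Delta$, by Lemma 3 and (B.2). Replacing $S_0,S_1$ by $\bar D_t,\nabla\bar D_t$ costs $\varepsilon_d$. Replacing $\theta_t$ by $\bar\theta_t$ costs $C\mathcal E$. Thus
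$$
\mathcal E(t)\le C\int_0^t(\mathcal E+\Delta+\varepsilon_d).
$$
Grönwall's lemma gives $\mathcal E+\Delta\le e^{C\sqrt d-cd^{2/3}}$ on $[0,T']$. Hence $T'=T$, which proves the first limit.

**Step 4: the losses.** The bound on $\Delta$ gives $\ell_N(\rho_t)-\ell_N(\bar\rho_t)\to0$. With Lemma 1(d), it also gives $\ell_\infty(\rho_t)-\ell_\infty(\bar\rho_t)\to0$. Finally, $\ell_N(\bar\rho_t)$ is an average of $N$ i.i.d. terms bounded by $Cd$, and its mean is within $\varepsilon_d$ of $\ell_\infty(\bar\rho_t)$. Hoeffding's inequality and a net in $t$ complete the proof. ∎

## Appendix C. Below the threshold (Proof of Theorem 2)

Write $t_0$ for the time in the statement. Let $u_{\mathsf c}=u_\star$ if $b=0$ and $u_{\mathsf c}=0$ if $b>0$, so that $\beta>u_{\mathsf c}$.

If $\beta<\frac12$, that is, if $\alpha>\alpha_0$, set $\beta_1=\beta$ and $t_1=t_0$. Otherwise choose $\beta_1\in(u_{\mathsf c},\frac12)$ and set $t_1=e^{-(\beta-\beta_1)d}$. In both cases,
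$$
t_1\le t_0,\qquad t_1\,g_i(0)=e^{\beta_1d+o(d)}.
$$
Choose an admissible $u>\beta_1$, then $v\in(u_{\mathsf c},\beta_1)$, and then $\beta_2\in(v,\beta_1)$. If $b=0$, we also require
$$
\beta_2>\beta_1+J(v)-\alpha_{\mathsf{FR}},\tag{C.1}
$$
which is possible because $v>u_\star$. If $b>0$, then $v$ and $\beta_2$ may be arbitrarily small. Let $r_1=\sqrt{2vd}$.

### C.1 Most observations are unobstructed

For $x,y\in\mathcal T$, define
$$
\sigma(x,y)=\frac{\rho_0\{z\in B(\hat x,r_1):\ \mathrm{dist}(\hat y,[z,\hat x])\le r'\}}{\rho_0(B(\hat x,r_1))}.
$$
This is the fraction of the mass near $x$ whose straight path to $x$ passes near $y$. Call $i$ *obstructed* if $\sum_{j\ne i}\sigma(X_i,X_j)>\frac12$.

**Lemma 4.** *W.h.p., the following hold.*

1. *At most $e^{-cd}N$ indices are obstructed, and $\rho_0(\mathcal C)\le e^{-cd}$.*
2. *For all $\theta$,*
$$
\sum_iK_r(X_i-\theta)\le e^{-\beta_1d+o(d)},\qquad \sum_{i\ \mathrm{obstructed}}K_r(X_i-\theta)\le e^{-(\beta_1+c)d}.
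$$
3. *For all $x\in\mathcal T$, we have $\int_{\mathcal C}K(x-z)\rho_0(\mathrm dz)\le e^{-cd}p_0(x)$.*

*Proof.* By rotation invariance, $\mathbb E\sigma(x,X)$ and $\mathbb E\sigma(X,y)$ are constant, and hence equal. By (A.3), both are at most $e^{-c_0d}/N$. Also $\mathbb E\rho_0(\mathcal C)\le e^{-c_0d}$. Markov's inequality gives part 1.

For the first sum in part 2, Lemma 2 applies with $M=\max\{e^{-\beta d+o(d)},e^{-ud}\}$. The second sum is at most $2\sum_{i\ne j}K_r(X_i-\theta)\sigma(X_i,X_j)$. Apply Lemma 2 with $l=2$. With no argument fixed, the relevant quantity is at most $e^{-(\beta+c_0)d+o(d)}$. With one or both fixed, it is at most $e^{-ud}$. Both claims follow, since $\beta\ge\beta_1$ and $u>\beta_1$.

For part 3, let $f(y)=\int_{B(\hat y,r')}K(x-z)\rho_0(\mathrm dz)$. By (A.3), $N\mathbb Ef\le e^{-c_0d}p_0(x)$. For $\lambda>0$, Hölder's inequality and Lemma 1(a) give
$$
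f(y)\le e^{\lambda ud+o(d)}\int K(y-z)^\lambda K(x-z)\rho_0(\mathrm dz)\le e^{(\lambda u-\psi(1+\lambda))d+o(d)}.
$$
Since $u<\frac12=\psi'(1)$, this is at most $e^{-(\alpha_{\mathsf{FR}}+c)d}$ for small $\lambda$. Apply Lemma 2. ∎

### C.2 The dynamics

Let $A_i(t)=\int_0^tg_i$. Let $T'\le t_1$ be the largest time up to which
$$
g_i(t)\le2e^{bt}g_i(0)\ \text{ for all }i,\qquad A_i(t)\le e^{\beta_2d}\ \text{ for all unobstructed }i.\tag{C.2}
$$
The first bound implies $A_i(T')\le e^{\beta_1d+o(d)}$ for all $i$. Treating obstructed and unobstructed indices separately in Lemma 4, we get $\sum_iA_i(T')K_r(X_i-\theta)\le e^{-cd}$ for all $\theta$.

It follows that for every segment $\Gamma$ of length at most $C\sqrt d$, possibly a single point,
$$
\sum_iA_i(T')\sup_{\mathrm{dist}(\theta,\Gamma)\le1}(1+|X_i-\theta|)\,K_r(X_i-\theta)\le e^{-cd}.\tag{C.3}
$$
To see this, use $|y|K_r(y)\le C\sqrt d\,K_r(y)+e^{-2\alpha_{\mathsf{FR}}d}$, cover the neighborhood of $\Gamma$ by $O(\sqrt d)$ balls of radius two, and apply (A.2). The additive errors are negligible because $\sum_iA_i(T')\le e^{\alpha_{\mathsf{FR}}d+o(d)}$.

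**Step 1: free particles are frozen.** Let $z\notin\mathcal C$. On $B(z,1)$ we have $K=K_r$ in every term of $D_t$. By (C.3) with $\Gamma=\{z\}$, for $t\le T'$,
$$
|\theta_t(z)-z|\le e^{-cd},\qquad w_t(z)=e^{-bt}(1+O(e^{-cd})).
$$
Let $p_t^{\mathrm{free}}$ be the contribution of the free particles to $p_t$. By (A.2) and part 3 of Lemma 4,
$$
p_t^{\mathrm{free}}(x)=e^{-bt}(1+o(1))\,p_0(x)\quad\text{uniformly on }\mathcal T.\tag{C.4}
$$
The first inequality in (C.2) is therefore strict.

**Step 2: unobstructed observations acquire mass.** Let $i$ be unobstructed. Let $\mathcal Z_i$ be the set of $z\in B(\hat X_i,r_1)$ such that $\mathrm{dist}(\hat X_j,[z,\hat X_i])>r'$ for all $j\ne i$. It carries at least half the mass of the ball, so $\rho_0(\mathcal Z_i)\ge e^{-J(v)d+o(d)}$.

For $z\in\mathcal Z_i$, the unit neighborhood of $\Gamma=[z,X_i]$ meets no ball $B(X_j,r)$ with $j\ne i$. By (C.3), while the particle is in this neighborhood, the velocity $\xi$ due to the other observations satisfies $\int|\xi|\le e^{-cd}$. By (A.1), the particle never leaves the neighborhood. Its distance $R=|\theta_t(z)-X_i|$ satisfies
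$$
\dot R\le-a\,g_i(t)\,Re^{-R^2/2}+|\xi|.\tag{C.5}
$$
In particular, $R\le R_1:=r_1+3d^{1/3}$, and $e^{R_1^2/2}=e^{vd+o(d)}$.

- *Suppose $b>0$.* On $\mathcal Z_i$ we have $w_t\ge\exp(bA_i(t)e^{-R_1^2/2}-bt)$. The total mass is one and $\rho_0(\mathcal Z_i)\ge e^{-Cd}$. Hence $A_i(t)\le Cd\,e^{R_1^2/2}=e^{vd+o(d)}$.

- *Suppose $b=0$.* If $A_i$ reaches $d\,e^{R_1^2/2}$, then by (C.5) every particle from $\mathcal Z_i$ has entered $B(X_i,1)$, and it then stays in $B(X_i,2)$. From that time on, $p_t(X_i)\ge e^{-2}\rho_0(\mathcal Z_i)$. Therefore
$$
A_i(t)\le e^{vd+o(d)}+t_1e^{(J(v)-\alpha)d+o(d)}=e^{vd+o(d)}+e^{(\beta_1+J(v)-\alpha_{\mathsf{FR}})d+o(d)}.
$$

By $v<\beta_2$ and (C.1), the second inequality in (C.2) is also strict. By continuity, $T'=t_1$.

**Step 3: the training loss.** The loss is nonincreasing. By Jensen's inequality,
$$
\ell_N(\rho_{t_0})-\ell_N(\rho_0)\le\frac1{t_1}\int_0^{t_1}\frac1N\sum_i\log\frac{g_i(t)}{g_i(0)}\,\mathrm dt\le\frac1N\sum_i\log\frac{A_i(t_1)}{t_1g_i(0)}.
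$$
By (C.2), the summand is at most $-(\beta_1-\beta_2)d+o(d)$ for unobstructed $i$, and at most $C$ for the others. Lemma 1(a) and (d) give $\ell_N(\rho_0)=\ell_\infty(\rho^\star)+o(d)$. Since $\rho^\star$ minimizes $\ell_\infty$, part 1 of the theorem follows.

**Step 4: the test loss.** Assume now that $\beta<\frac12$, so that $t_1=t_0$. Let $\mu$ be the part of $\rho_{t_0}$ carried by captured particles. By Step 1, its mass is $1-e^{-bt_0}+o(1)$. By (C.4) and Lemma 1(d),
$$
\ell_\infty(\rho_{t_0})-\ell_\infty(\rho_0)=bt_0+o(1)-\int_{\mathcal T}\log\Big(1+\frac{p_\mu}{p_{t_0}^{\mathrm{free}}}\Big)(\rho^\star*\phi).
$$
Since $h_0\le H$, the last integral lies between $0$ and $C\int_{\mathcal T}\mu*\phi$. If $b=0$, the mass of $\mu$ vanishes and we are done.

Let $b>0$. Take any $\zeta>0$ so small that $\sqrt s-2\zeta>\tau$, that $\zeta^2/2<\beta$, and that $\frac12(\sqrt{2u}+\zeta)^2$ is admissible. Run the preceding steps with $\beta_2<\zeta^2/8$.

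Call $i$ *isolated* if it is unobstructed and no other observation lies within $r+\zeta\sqrt d+1$ of $X_i$. By Lemma 1(c) and Markov's inequality, w.h.p. all but $o(N)$ indices are isolated. Let $U$ be the union of the balls $B(X_i,\zeta\sqrt d)$ over isolated $i$. A particle that visits one of these balls then stays within $\zeta\sqrt d+1$ of its center. This follows from the argument for (C.5), applied to the segment from the point of entry to $X_i$.

By (2.1), the captured particles that never visit $U$ have mass at time $t_0$ at most
$$
\rho_0(\mathcal C)+b\int_0^{t_0}\sum_ig_i(t)\int_{U^c}K(X_i-\theta)\,\rho_t(\mathrm d\theta)\,\mathrm dt.\tag{C.6}
$$
Each summand is at most $1/N$. For isolated $i$, (C.2) shows that $g_i(t)>e^{\zeta^2d/4}$ only on a set of times of measure at most $e^{-\zeta^2d/8}$. These times and the nonisolated indices thus contribute $o(1)$. The rest is at most
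$$
bt_0\,e^{\zeta^2d/4}\sup_\theta\sum_i\min\{K(X_i-\theta),e^{-\zeta^2d/2}\}\le e^{-\zeta^2d/4+o(d)}
$$
w.h.p., by Lemma 2, Lemma 1(c) and $\zeta^2/2<\beta$. Hence (C.6) is $o(1)$.

All but $o(1)$ of $\mu$ therefore lies within $\zeta\sqrt d+1$ of the data. Since $\zeta$ is arbitrarily small, this proves the last claim of the theorem. Any such point $\theta$ has $|\theta''|\ge(\sqrt s-2\zeta)\sqrt d$, and so $|\theta''|^2+d\ge(s+c)d$. Gaussian concentration gives $\mathbb P(\theta+Z\in\mathcal T)\le e^{-cd}$. Thus $\int_{\mathcal T}\mu*\phi\to0$, which completes the proof. ∎

## Appendix D. Fisher-Rao gradient descent (Proof of Theorem 3)

We keep the notation above, with the iteration $l$ in place of the time. Note that $\alpha>\alpha_n$ is equivalent to $n\beta<\psi(n+1)-\psi(1)$.

**Part 1: $\alpha<\alpha_n$.** For each $i$ we have $\rho_{l+1}\ge\eta\,g_i(l)K(X_i-\cdot)\,\rho_l$. Iterating and applying Lemma 1(a) gives
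$$
\prod_{l=0}^np_l(X_i)\ge(\eta/N)^n\,e^{-\psi(n+1)d+o(d)}.
$$
The loss is nonincreasing in $l$, because an EM step does not increase it and $\ell_N$ is convex. Hence
$$
-\frac1N\sum_i\log p_n(X_i)\le\frac{n\alpha+\psi(n+1)}{n+1}\,d+o(d)\le(\alpha_{\mathsf{FR}}-c)\,d.
$$
The claim follows from Lemma 1(a) and (d).

**Part 2: $\alpha>\alpha_n$.** The population multipliers $1-\eta+\eta\bar D_l$ are positive and continuous on the compact set $\mathsf{supp}\,\nu_0$. So, for $l\le n$, the density $\mathrm d\bar\rho_l/\mathrm d\rho_0$ lies between two positive constants, and $h_l$ is bounded.

If $\beta<0$, set $K_r=K$ and $\mathcal C=\varnothing$. Otherwise, choose an admissible $u>\beta$ so close to $\beta$ that
$$
(n+1)u-\beta<\psi(n+1)-\psi(1).\tag{D.1}
$$
Then (B.1) holds, and so does Lemma 3 for $l\le n$, with the same proof.

We show by induction that $\Delta(l)\le\varepsilon_d$ for $l\le n$. Suppose this holds for all earlier iterations. By Lemma 3, the density $\mathrm d\rho_l/\mathrm d\rho_0=\prod_{j<l}(1-\eta+\eta D_j)$ is at most $C$ outside $\mathcal C$. On $\mathcal G\setminus\mathcal C$ it is within $\varepsilon_d$ of $\mathrm d\bar\rho_l/\mathrm d\rho_0$. By Lemma 1(e), it remains to bound the contribution of $\mathcal C$ to $p_l$ and $\bar p_l$.

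W.h.p. no point lies in more than $d^4$ of the balls $B(\hat X_i,r')$. This is Lemma 2 with $M=1$, applied to balls of radius $r'+1$ centered on a unit net. On $B(\hat X_i,r')$ we have $e^{ud}K(X_i-z)\ge e^{-o(d)}$. Consequently, on $\mathcal C$ both densities are at most
$$
e^{o(d)}\sum_i\mathbf 1_{B(\hat X_i,r')}(z)\,\big[e^{ud}K(X_i-z)\big]^n .
$$

For $x\in\mathbb S$, let $f_x(y)=\int_{B(\hat y,r')}[e^{ud}K(y-z)]^nK(x-z)\,\rho_0(\mathrm dz)$. Hölder's inequality gives
$$
f_x\le e^{(nu-\psi(n+1))d+o(d)}.
$$
By rotation invariance, $\mathbb Ef_x$ does not depend on $x$. Average over $x$ using Lemma 1(c), and raise the exponent from $n$ to $n+1$ at a cost of $e^{o(d)}$. This gives
$$
N\mathbb Ef_x\le e^{((n+1)u-\beta-\psi(n+1))d+o(d)}.
$$
By (D.1), both bounds are at most $e^{-(\alpha_{\mathsf{FR}}+c)d}$. Lemma 2 and (A.2) show that $\mathcal C$ contributes at most $e^{-cd}\bar p_l(x)$ for all $x\in\mathcal T$. This completes the induction. The limits for the losses follow as in Step 4 of Appendix B. ∎
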